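\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dr}{\overline{\mathcal{D}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Od}{Od}
\DeclareMathOperator{\Ev}{Ev}

\begin{document}

\title{\textbf{BOUNDED SOLIDARITY AND LIMITED INFORMATION IN THE MUSEUM PASS PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much must be known about visits in order to share the revenue from museum passes. There are $m$ museums and arbitrarily many pass holders, each of whom visits some museum. A rule has order $k$ if it only uses the number of passes and the number of common visitors of each group of at most $k$ museums. Under revenue additivity, any strict bound on solidarity with unvisited museums (\emph{$\tau$-order preservation with dummies}, $\tau<1$) requires order $m-1$. We show that, without additivity, the threshold is one half of the museums. For $m\geq 34$, a rule of order $k$ that always selects from the core exists if and only if $k\geq\lfloor m/2\rfloor$. For $m\geq 10^4$, the same condition is necessary and sufficient to combine bounded solidarity with the requirement that selling a pass never hurts a museum. The rule we construct also satisfies \emph{dummy} and is exponentially close to the Shapley rule. More generally, suppose that the observed groups are closed under subsets and include all groups up to a size of order $\sqrt{m\log m}$. Then such rules exist exactly when every group or its complement is observed.
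\end{abstract}

\newpage

\section{Introduction}

In the museum pass problem of \citet{GZ03}, several museums sell a joint pass and must divide the proceeds. The same problem arises when a platform divides subscription fees among content providers. The focal solution is the Shapley rule, which splits each pass equally among the museums that its holder visits. This rule pays nothing to \emph{dummy} (unvisited) museums. It is \emph{stable}: each group receives at least the revenue from those who visit only that group. And it is \emph{monotonic}: no museum loses when one more pass is sold. Equivalently, no group of museums can profit by buying passes for fictitious visitors.

The Shapley rule is defined from individual records, which may be unavailable. \citet{BM15} showed that, if only the number of visitors of each museum is known, then \emph{equal treatment of equals}, \emph{dummy}, and \emph{revenue additivity} are incompatible. \citet{MS23}, who work with full records, relaxed \emph{dummy} to \emph{$\tau$-order preservation with dummies}, under which a dummy museum may receive up to a fraction $\tau$ of the award of any visited museum. They left the case of limited information open.

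These two issues are closely linked. If $\tau=1$, the uniform rule is admissible, and it needs no information about visits. If $\tau<1$, some information is needed, and we determine how much. We describe information by a family $\K$ of groups of museums, closed under subsets, whose numbers of common visitors are known. A rule has \emph{order} $k$ if it only uses groups of at most $k$ museums. Thus, order $1$ corresponds to visitor counts, and order $m$, the number of museums, to full anonymous records. We say that $\K$ satisfies the \emph{split condition} if, whenever the museums are divided into two groups, at least one of them is in $\K$. For rules of order $k$, this means that $k\geq\lfloor m/2\rfloor$.

On the domain where every pass is used, we obtain four results.
\begin{itemize}
\item Revenue additivity and bounded solidarity ($\tau<1$) are compatible if and only if $\K$ contains a group of $m-1$ museums (Theorem \ref{thm-add}). Hence, the impossibility of \citet{BM15} persists up to order $m-2$, even without equal treatment of equals and with dummy relaxed.
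\item The split condition is necessary for stability. It is also necessary for monotonicity together with bounded solidarity (Theorem \ref{thm-nec}).
\item If $m\geq34$, order $\lfloor m/2\rfloor$ suffices for stability. In fact, the Shapley allocation of \emph{any} problem that fits the data lies in the core of \emph{every} problem that fits the data (Theorem \ref{thm-core}).
\item If $\K$ contains all groups up to an explicit size of order $\sqrt{m\log m}$, then the split condition suffices for a rule that satisfies stability, monotonicity, dummy, and equal treatment of equals at once (Theorem \ref{thm-main}). This is our main result. It applies to order $\lfloor m/2\rfloor$ when $m\geq 10^4$.
\end{itemize}
The axioms hold exactly, although the data determine neither the Shapley allocation nor the core. Table \ref{table} lists the thresholds, including those for the enlarged domain of \citet{MS23}, where passes may go unused. As usual in this literature, a rule must handle any number of pass holders. This matters for the impossibility results (see Remark \ref{rem-n}).

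\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Requirements & Reduced domain & Enlarged domain\\
\midrule
Stability & $\lfloor m/2\rfloor$ \ if $m\geq34$ & $\lfloor m/2\rfloor$ \ if $m\geq34$\\
Monotonicity and stability & $\lfloor m/2\rfloor$ \ if $m\geq10^4$ & $m-1$\\
Monotonicity and bounded solidarity & $\lfloor m/2\rfloor$ \ if $m\geq10^4$ & no rule\\
Additivity and bounded solidarity & $m-1$ & no rule\\
\bottomrule
\end{tabular}
\caption{The lowest order at which the requirements can be met.}\label{table}
\end{table}

Earlier work on museum passes with limited information deals with visitor counts. \citet{CM11} and \citet{EF12} apply bankruptcy rules, and \citet{AA26} characterize the rule that applies the Shapley rule to the maximum entropy reconstruction of the visits. For streaming platforms, \citet{BM25} show that proportional division may leave the core, and \citet{GNTT25} show that it is not fraud-proof. Our results apply to all rules, and identify the amount of information at which these failures become avoidable. They also bear on incomplete cooperative games. \citet{C22} shows that the \emph{strong core}, the intersection of the cores of all games that fit the data, is in general empty under minimal information, even for positive games, and \citet{CG23} study it when the known coalitions are those containing a given player. Remark \ref{rem-games} gives an exact threshold for its non-emptiness in positive games with at least $34$ players whose large coalitions are known.

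We borrow tools from two other fields. The first is approximate inclusion--exclusion (\citealp{LN90}; \citealp{KLS96}; \citealp{BCWZ99}), from which we take the comparison of odd and even sets and the use of Chebyshev polynomials. The second is the principal partition of a weighted graph (\citealp{Cu85}; \citealp{N91}). Integrating over a nested family of partitions is also familiar from minimum cost spanning tree problems (see \citealp{BoM10}). The polynomials alone give only approximations, and an arbitrarily small error may violate the axioms. Our contribution is to control where the errors fall, so that they can be absorbed.

Section 2 presents the model. Section 3 defines the rules, and Section 4 the axioms. Section 5 contains the results for the two domains, and Section 6 concludes.

\section{Benchmark model}

We fix a set of \textbf{museums} $M=\{1,\ldots,m\}$, with $m\geq2$, and normalize the pass price to $1$. A \textbf{problem} is a list $P=(M_a)_{a\in N}$, where $N$ is a finite non-empty set of $n$ \textbf{pass holders} and $M_a\subseteq M$ is the set of museums visited by $a$. A pass holder is \textbf{null} if $M_a=\emptyset$. A museum is \textbf{dummy} if it belongs to no $M_a$. The \textbf{enlarged domain} $\D$ consists of all problems, and the \textbf{reduced domain} $\Dr$ of those without null holders.

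We write $P+Q$ for the concatenation of two problems and $qP$ for $q$ copies of $P$. A set $B\subseteq M$ also denotes the problem with a single holder, who visits $B$. A \textbf{rule} assigns to each problem in its domain a vector $R(P)\in\mathbb{R}^m_+$ whose coordinates add up to $n$. We let $R_S(P)=\sum_{i\in S}R_i(P)$.

The \textbf{joint attendance} of a group $T\subseteq M$ is
$$
e_T(P)=|\{a\in N: T\subseteq M_a\}|.
$$
In particular, $e_\emptyset=n$. We write $e_i$ and $e_{ij}$ for singletons and pairs. An \textbf{information structure} is a family $\K\subseteq2^M$ that contains all singletons and is closed under taking subsets. Two problems are \textbf{indistinguishable}, $P\sim Q$, if $e_T(P)=e_T(Q)$ for all $T\in\K$. A rule is \textbf{$\K$-based} if $R(P)=R(Q)$ whenever $P\sim Q$. For $k\geq1$, let $\K_k=\{T:|T|\leq k\}$. A rule has \textbf{order $k$} if it is $\K_k$-based.

\medskip\noindent\textbf{Split condition}. For each $S\subseteq M$, $S\in\K$ or $M\setminus S\in\K$.\medskip

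Notice that $\K_k$ satisfies the split condition if and only if $k\geq\lfloor m/2\rfloor$.

A function $f:2^M\to\mathbb{R}$ is \textbf{observable} if it is a linear combination of the functions $B\mapsto\one[T\subseteq B]$, $T\in\K$. In that case, $\sum_{a\in N}f(M_a)$ takes the same value at indistinguishable problems. We use two kinds of observable functions. If $S\in\K$, every function of $B\cap S$ is observable, by M\"obius inversion. If $\K_k\subseteq\K$ and $S$ is arbitrary, every polynomial of total degree at most $k$ in $|B\cap S|$ and $|B\setminus S|$ is observable, as one sees by expanding it in the indicators $\one[i\in B]$.

\section{Allocation rules}\label{sec-rules}

The \textbf{uniform rule}, $R^U_i=n/m$, and the \textbf{proportional rule}, $R^{P}_i=ne_i/\sum_je_j$ on $\Dr$, have order $1$. The next rule is the extension of the Shapley rule proposed by \citet{MS23}.

\medskip\noindent\textbf{Equal attribution rule}. For each $P\in\D$ and each $i\in M$,
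$$
R^{EA}_i(P)=\sum_{a:\,i\in M_a}\frac1{|M_a|}+\frac{|\{a:M_a=\emptyset\}|}{m}.
$$
Its restriction to $\Dr$ is the \textbf{Shapley rule} $R^{Sh}$.\medskip

If $i\in B$, then $\sum_{T:\,i\in T\subseteq B}(-1)^{|T|-1}/|T|=\int_0^1(1-u)^{|B|-1}du=1/|B|$. Counting the null holders by inclusion--exclusion, we obtain
\begin{equation}\label{eq-ea}
R^{EA}_i=\sum_{T\ni i}\frac{(-1)^{|T|-1}}{|T|}\,e_T+\frac1m\sum_{T\subseteq M}(-1)^{|T|}e_T .
\end{equation}
The coefficient of $e_M$ is zero. Hence $R^{EA}$ and $R^{Sh}$ have order $m-1$.

With less information, one may guess a problem that fits the data and treat it as the true one. \citet{AA26} follow this approach at order $1$.

\medskip\noindent\textbf{Reconstruction rules}. In each class of indistinguishable problems of the domain, choose a problem $Q$ with the fewest null holders. For each $P$ in the class, let $R(P)=R^{EA}(Q)$.\medskip

On $\Dr$, any member of the class may be chosen. Our last rule needs two ingredients: an estimate of the Shapley award of each group, and a hierarchy of clusters of museums. The estimates are built from Fej\'er's kernel.

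\begin{lemma}\label{lem-fejer}
For all integers $L,u\geq1$, there is a polynomial $F_{L,u}$ of degree $L-1$ such that $F_{L,u}(0)=1$ and $0\leq F_{L,u}(x)\leq u/(L^2x)$ for all $x\in(0,u]$.
\end{lemma}
\begin{proof}
The Chebyshev polynomial $\mathsf T_L$ has degree $L$ and satisfies $\mathsf T_L(1)=1$, $\mathsf T_L'(1)=L^2$, and $|\mathsf T_L|\leq1$ on $[-1,1]$. Take $F_{L,u}(x)=u\,[1-\mathsf T_L(1-2x/u)]/(2L^2x)$.
\end{proof}

Given $\gamma\in(0,1]$, let
$$
r=\left\lceil\log_3\frac{30m^6}{\gamma}\right\rceil,\qquad \varepsilon=\frac{\gamma}{10m^6},\qquad \delta=\frac{\gamma}{2m^3}.
$$
We say that $\K$ is \textbf{$\gamma$-rich} if it contains every group of at most $6\sqrt{mr}+2r$ museums. For fixed $\gamma$, this size is of order $\sqrt{m\log m}$.

\begin{lemma}\label{lem-est}
Let $\K$ be $\gamma$-rich and satisfy the split condition. For each $S\subseteq M$, there is an observable function $\sigma_S$ such that, for each non-empty $B\subseteq M$,
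$$
\sigma_S(B)=0\ \text{ if }B\cap S=\emptyset,\qquad \sigma_S(B)=1\ \text{ if }B\subseteq S,\qquad \left|\sigma_S(B)-\frac{|B\cap S|}{|B|}\right|\leq\varepsilon.
$$
Moreover, $\sigma_{\{i\}}(B)$ is a function of $\one[i\in B]$ and $|B|$, the same for all $i$.
\end{lemma}
\begin{proof}
Let $L=\lceil3\sqrt{m/r}\,\rceil$ and $p(x)=F_{L,m}(x)^r\prod_{j=1}^r(1-x/j)$. Then $p(0)=1$, and $p$ has degree $rL\leq3\sqrt{mr}+r$. It vanishes at $1,\ldots,r$. For $r<x\leq m$, since $r!\geq(r/3)^r$,
$$
|p(x)|\leq\left(\frac{m}{L^2x}\right)^r\frac{x^r}{r!}\leq\frac{(r/9)^r}{r!}\leq3^{-r}\leq\frac\varepsilon3 .
$$
If $S\in\K$, write $x=|B\cap S|$ and $y=|B\setminus S|$, and define
$$
\sigma_S(B)=\one[x>0]-y\,(1-p(x))\,\frac{1-p(x+y)}{x+y}.
$$
The first term is observable because $S\in\K$. The second is a polynomial of degree at most $2rL$, so it is observable too. The value is $0$ if $x=0$, and it is $1$ if $x>0=y$. If $x,y\geq1$, it differs from $x/(x+y)$ by at most $|1-(1-p(x))(1-p(x+y))|\leq\varepsilon$. If $S\notin\K$, then $M\setminus S\in\K$, and we take $\sigma_S=1-\sigma_{M\setminus S}$. The last claim holds because all singletons are in $\K$.
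\end{proof}

Our estimate of the Shapley award of $S$ is $A(S)=\sum_{a\in N}\sigma_S(M_a)$.

The clusters depend only on the numbers $e_{ij}$. For a set $G$ of pairs of museums, let $e(G)=\sum_{\{i,j\}\in G}e_{ij}$, and let $\kappa(G)$ be the number of components of the graph $(M,G)$. Let $W=\sum_{i<j}e_{ij}$. For $\theta>0$, define
$$
\Phi_\theta(G)=\frac{e(G)}\theta+\kappa(G).
$$
Since $m-\kappa$ is the rank function of a graphic matroid, $\Phi_\theta$ is supermodular. Hence, its maximizers are closed under union, and there is a largest one, $G_\theta$. Let $\Pi_\theta$ be the partition of $M$ into the components of $G_\theta$, which we call \emph{blocks}. By maximality, $G_\theta$ consists of all pairs contained in a block. The first three statements below are standard facts about principal partitions, and the argument for (a) is that of \citet{T78}.

\begin{lemma}\label{lem-part}
Let $P$ and $P'$ be problems, and let primes refer to $P'$.
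\begin{itemize}
\item[(a)] If $e_{ij}/\theta\leq e'_{ij}/\theta'$ for all pairs, then $\Pi_\theta$ refines $\Pi'_{\theta'}$. In particular, $\Pi_\theta$ becomes finer as $\theta$ grows, and it changes at no more than $m-1$ points.
\item[(b)] At most $(m-1)\theta$ holders visit more than one block of $\Pi_\theta$. If $\theta>W$, all blocks are singletons.
\item[(c)] $\int_0^\infty(m-|\Pi_\theta|)\,d\theta=W$.
\item[(d)] Let $P'=P+B$, and let $j,l\in B$ be distinct. The set of $\theta$ at which $j$ and $l$ share a block of $\Pi'_\theta$, but not a block of $\Pi_\theta$, has measure at least $1/m$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $\Phi,\Phi',G,G'$ for $\Phi_\theta,\Phi'_{\theta'},G_\theta,G'_{\theta'}$. Then
$$
\Phi'(G\cup G')-\Phi'(G')\geq\Phi(G\cup G')-\Phi(G')\geq\Phi(G)-\Phi(G\cap G')\geq0 .
$$
Thus, $G\cup G'$ maximizes $\Phi'$, and $G\subseteq G'$.

(b) Comparing $G_\theta$ with the set of all pairs gives $W-e(G_\theta)\leq(m-1)\theta$. Each holder who visits more than one block contributes at least $1$ to the left-hand side. If $\theta>W$ and $G\neq\emptyset$, then $\Phi_\theta(G)<m=\Phi_\theta(\emptyset)$.

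(c) The function $\theta\mapsto\max_G\,[e(G)-\theta(m-\kappa(G))]$ is continuous and piecewise linear. It equals $W$ at $0$, vanishes for $\theta>W$, and has slope $-(m-|\Pi_\theta|)$ wherever it is differentiable.

(d) Let $P''=P+\{j,l\}$. By (a), $G_\theta\subseteq G''_\theta\subseteq G'_\theta$. By (c), $\int_0^\infty(|\Pi_\theta|-|\Pi''_\theta|)\,d\theta=1$. Hence $G''_\theta\neq G_\theta$ on a set of measure at least $1/m$. At each point of this set, $\Phi_\theta(G''_\theta)<\Phi_\theta(G_\theta)$, whereas $\Phi''_\theta(G''_\theta)\geq\Phi''_\theta(G_\theta)$. The two functions differ only in the weight of $\{j,l\}$, so $\{j,l\}\in G''_\theta\setminus G_\theta\subseteq G'_\theta\setminus G_\theta$.
\end{proof}

Let $C_i(\theta)$ be the block of $\Pi_\theta$ that contains $i$, and let $\V_i(\theta)$ be its partition into blocks of $\Pi_{2\theta}$. Define
$$
\Delta_i(\theta)=\frac{1}{|C_i(\theta)|}\Big(A(C_i(\theta))-\sum_{S\in\V_i(\theta)}A(S)\Big),\qquad
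\varphi_i(\theta)=2m+1-\frac{2m+|\V_i(\theta)|}{|C_i(\theta)|}.
$$
Both are step functions that vanish for large $\theta$. Also, $\Delta_i$ vanishes for small $\theta$, where $\Pi_\theta=\Pi_{2\theta}$.

\medskip\noindent\textbf{Cluster rule}. Let $\K$ be $\gamma$-rich and satisfy the split condition. For each $P\in\Dr$ and each $i\in M$,
\begin{equation}\label{eq-rule}
R^{C}_i(P)=A(\{i\})+\frac1{\ln2}\int_0^\infty\Delta_i(\theta)\frac{d\theta}\theta+\delta\Big(\int_0^\infty\varphi_i(\theta)\,d\theta-\big(m+\tfrac14\big)\sum_{j\neq i}e_{ij}\Big).
\end{equation}

The first term estimates the Shapley award of $i$. The second restores the budget by sharing each discrepancy among the estimates within the cluster where it appears. This correction may hurt a museum that a new holder does not visit. The third term is a balanced transfer, paid by the visited museums, that covers any such loss. The proof of Theorem \ref{thm-main} shows that \eqref{eq-rule} does define a rule when $m\geq12$.

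\section{Properties}

Each axiom applies to all problems in the domain under consideration. The first three are standard.

\medskip\noindent\textbf{Equal treatment of equals}. If $i$ and $j$ have the same visitors in $P$, then $R_i(P)=R_j(P)$.

\medskip\noindent\textbf{Revenue additivity}. $R(P+Q)=R(P)+R(Q)$.

\medskip\noindent\textbf{Dummy}. If $i$ is dummy in $P$, then $R_i(P)=0$.\medskip

The next axiom, due to \citet{MS23}, allows a degree $\tau\in[0,1]$ of solidarity with dummy museums. It is implied by dummy. We speak of \emph{bounded solidarity} when $\tau<1$.

\medskip\noindent\textbf{$\tau$-order preservation with dummies}. If $i$ is dummy in $P$ and $j$ is not, then $R_i(P)\leq\tau R_j(P)$.\medskip

A group $S$ that left the program could keep the $w_P(S)=|\{a:\emptyset\neq M_a\subseteq S\}|$ holders who visit only its members. Stability guarantees it that revenue. On $\Dr$, it says that $R(P)$ is in the core of the game $w_P$ (see \citealp{BM25}).

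\medskip\noindent\textbf{Stability}. For each $S\subseteq M$, $R_S(P)\geq w_P(S)$.\medskip

Since awards are non-negative, revenue additivity implies the following milder requirement.

\medskip\noindent\textbf{Pass holder monotonicity}. For each $i\in M$, $R_i(P+B)\geq R_i(P)$.\medskip

An equivalent statement is that a new pass never raises the award of a group by more than its price. This is the \emph{fraud-proofness} of \citet{GNTT25} in the case where all revenue is distributed. The last axiom, discussed in the conclusions of \citet{MS23}, excludes any effect on the museums that the new holder does not visit.

\medskip\noindent\textbf{Independence of external visitors}. If $i\notin B$, then $R_i(P+B)=R_i(P)$.

\section{Results}

The impossibility results rest on two observations. The first is that, under monotonicity, a relative bound on the awards of dummy museums becomes an absolute one.

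\begin{lemma}\label{lem-dummy}
On either domain, let $R$ satisfy pass holder monotonicity and $\tau$-order preservation with dummies, with $\tau<1$. If $P$ has at least two dummy museums, then each of them receives at most $\tau/(1-\tau)$.
\end{lemma}
\begin{proof}
Let $i$ be a dummy museum with the largest award, and let $j$ be another one. Then
$$
R_i(P)\leq R_i(P+\{j\})\leq\tau R_j(P+\{j\})\leq\tau(R_j(P)+1)\leq\tau(R_i(P)+1),
$$
and the claim follows.
\end{proof}

For the second, let $U\notin\K$, so that $|U|\geq2$. Let $\Od(U)$ be the problem with one holder for each subset of $U$ of odd size, and $\Ev(U)$ the problem with one holder for each non-empty subset of even size. They have $2^{|U|-1}$ and $2^{|U|-1}-1$ holders, respectively. A proper subset of $U$ is contained in as many odd as even subsets of $U$. Therefore,
\begin{equation}\label{eq-parity}
e_T(\Od(U))=e_T(\Ev(U))\quad\text{for each non-empty }T\in\K .
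\end{equation}

\subsection{Reduced domain $\Dr$}

Our first result says that revenue additivity leaves almost no room to economize on information.

\begin{theorem}\label{thm-add}
Let $\K$ be an information structure and $\tau\in[0,1)$. On $\Dr$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $M\setminus\{i\}\in\K$ for some $i\in M$.
\item[(ii)] Some $\K$-based rule satisfies revenue additivity and $\tau$-order preservation with dummies.
\item[(iii)] Some $\K$-based rule satisfies pass holder monotonicity and independence of external visitors.
\end{itemize}
\end{theorem}
\begin{proof}
Write $U_i=M\setminus\{i\}$. If $U_i\in\K$, divide the pass of each $a$ equally among $M_a\cap U_i$, and give it to $i$ when this set is empty. This rule is $\K$-based and satisfies revenue additivity and dummy. Hence, (ii) and (iii) hold.

Now suppose that (i) fails. We claim that no $\K$-based rule satisfying revenue additivity has, for all $i$,
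\begin{equation}\label{eq-claim}
R_i(B)=0\ \text{ whenever }\emptyset\neq B\subsetneq U_i,\qquad\text{and}\qquad R_i(U_i)<\frac1m .
\end{equation}
By \eqref{eq-parity}, $\Od(U_i)+\Ev(U_j)\sim\Ev(U_i)+\Od(U_j)$. Hence, the vector $z=R(\Od(U_i))-R(\Ev(U_i))$ does not depend on $i$. Its coordinates add up to $1$. However, \eqref{eq-claim} gives $z_i=\pm R_i(U_i)<1/m$ for all $i$. This proves the claim.

Let $R$ be as in (ii). If $\emptyset\neq B\subsetneq U_i$, Lemma \ref{lem-dummy} gives $qR_i(B)=R_i(qB)\leq\tau/(1-\tau)$ for all $q$, so $R_i(B)=0$. Also, $(m-1)R_i(U_i)\leq\tau(1-R_i(U_i))$, so $R_i(U_i)<1/m$. This contradicts the claim.

Let $R$ be as in (iii). Let $P_L$ be a random problem in which the numbers of holders who visit exactly $B$, for $B\neq\emptyset$, are independent and uniform on $\{1,\ldots,L\}$. Define
$$
R^L(Q)=\mathbb{E}\,[R(P_L+Q)-R(P_L)].
$$
By monotonicity, $R^L$ is a rule. It is $\K$-based, and $R^L_i(B)=0$ if $i\notin B$. For fixed $Q$, the total variation distance between $P_L$ and $P_L+Q$, viewed as vectors of multiplicities, tends to $0$ as $L\to\infty$. Since one holder changes each award by at most $1$, it follows that $R^L(Q+B)-R^L(Q)-R^L(B)\to0$. Take a subsequence along which $R^L(B)$ converges for all $B$. Along it, $R^L$ converges to a $\K$-based rule that satisfies revenue additivity and \eqref{eq-claim}, again a contradiction.
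\end{proof}

Thus, a monotonic rule of order less than $m-1$ must sometimes pay a museum out of a pass whose holder did not visit it. The next result shows that, if the split condition fails, this solidarity cannot be bounded.

\begin{theorem}\label{thm-nec}
On $\Dr$, suppose that a $\K$-based rule satisfies stability, or that it satisfies pass holder monotonicity and $\tau$-order preservation with dummies for some $\tau<1$. Then $\K$ satisfies the split condition.
\end{theorem}
\begin{proof}
Suppose that neither $S$ nor $T=M\setminus S$ is in $\K$. Then $s=|S|\geq2$ and $t=|T|\geq2$. Let
$$
P=q\Od(S)+q\Ev(T)\qquad\text{and}\qquad Q=q\Ev(S)+q\Od(T).
$$
Both problems have $n=q(2^{s-1}+2^{t-1}-1)$ holders, and $P\sim Q$ by \eqref{eq-parity}. Hence, $R_S(P)+R_T(Q)=n$. Stability would give $R_S(P)+R_T(Q)\geq q2^{s-1}+q2^{t-1}=n+q$, which is impossible.

Under the other two axioms, Lemma \ref{lem-dummy} applies to $q\Od(S)$, whose dummy museums are the members of $T$. Therefore,
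$$
R_S(P)\geq R_S(q\Od(S))\geq q2^{s-1}-\frac{t\tau}{1-\tau}.
$$
Adding the analogous bound for $R_T(Q)$, we get $n\geq n+q-m\tau/(1-\tau)$. This is false for large $q$.
\end{proof}

The split condition is not sufficient by itself.

\begin{example}\label{ex-three}
Let $m=3$, so that $\K_1$ satisfies the split condition. For each $i$, consider the problem in which two holders visit $\{i\}$ and two visit $M\setminus\{i\}$. These three problems are indistinguishable. A stable rule of order $1$ would have to give at least $2$ to each museum, while the revenue is $4$.
\end{example}

With enough museums, this difficulty disappears, and it does not even matter how the missing data are filled in.

\begin{theorem}\label{thm-core}
Let $m\geq34$. On $\Dr$, and also on $\D$, a stable rule of order $k$ exists if and only if $k\geq\lfloor m/2\rfloor$. In that case, every reconstruction rule for $\K_k$ is stable.
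\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{thm-nec}, since a rule on $\D$ can be restricted to $\Dr$. Let $k\geq\lfloor m/2\rfloor$, and let $P\sim Q$, where $Q$ has no more null holders than $P$. We must show that $R^{EA}_S(Q)\geq w_P(S)$ for each non-empty $S$. Let $s=|S|$ and $t=m-s$.

Suppose that $t\leq k$. The number of holders who visit no museum in $M\setminus S$ is then the same in $P$ and $Q$. This number is $w(S)$ plus the number of null holders. Hence, $w_P(S)\leq w_Q(S)\leq R^{EA}_S(Q)$.

Suppose now that $t>k$. Then $s\leq k$ and $t\geq16$. Define
$$
J=\left\lceil\Big(\frac{s(t+2)}{4\sqrt t}\Big)^{1/2}\right\rceil,\qquad g(x)=(1-x)\Big(1-\frac x2\Big)F_{J,s}(x)^2,\qquad h(y)=F_{\lceil\sqrt{2t}\,\rceil,t}(y).
$$
We have $g(0)=h(0)=1$. For $y=1,\ldots,t$, Lemma \ref{lem-fejer} gives $0\leq h(y)\leq1/(2y)\leq1/(y+1)$. Also, $g(1)=g(2)=0$ and, for $x=3,\ldots,s$,
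$$
0\leq g(x)\leq\frac{8t(x-1)(x-2)}{(t+2)^2x^2}\leq\frac{x-1}{x+t},
$$
because $(t+2)^2x^2=[t(x-2)+2(x+t)]^2\geq8t(x-2)(x+t)$. Hence, for integers $1\leq x\leq s$ and $1\leq y\leq t$,
\begin{equation}\label{eq-sand}
1\geq(1-g(x))(1-h(y))\geq\frac{t+1}{x+t}\cdot\frac y{y+1}\geq\frac{y+1}{x+y}\cdot\frac y{y+1}=\frac y{x+y}.
\end{equation}

We next bound the degrees. We have $t+2\leq9t/8$. The inequality of arithmetic and geometric means gives $s^{1/2}t^{1/4}\leq s/4+t/8+2$ and $t^{1/2}\leq t/8+2$. Therefore,
\begin{align*}
\deg g+\deg h&<2+\frac{3\sqrt2}4\,s^{1/2}t^{1/4}+\sqrt2\,t^{1/2}\leq2+\frac{7\sqrt2}4\Big(\frac m8+2\Big)\\
&<0.31m+6.95\leq\frac{m+1}2\leq k+1,
\end{align*}
where we used $m\geq34$. Thus, $\deg g+\deg h\leq k$. Since also $S\in\K_k$, the function
$$
f(B)=\one[B\cap S\neq\emptyset]-\big(1-g(|B\cap S|)\big)\big(1-h(|B\setminus S|)\big)
$$
is observable. It equals $0$ if $B\cap S=\emptyset$, and $1$ if $\emptyset\neq B\subseteq S$. In all other cases, \eqref{eq-sand} gives $0\leq f(B)\leq|B\cap S|/|B|$. So the sum of $f$ over the holders of $P$ is at least $w_P(S)$, and its sum over the holders of $Q$ is at most $R_S^{EA}(Q)$. These two sums are equal.
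\end{proof}

\begin{remark}\label{rem-games}
A TU-game is \emph{positive} if its Harsanyi dividends are non-negative. The games $w_P$ are the non-zero positive games with integer dividends. On $\Dr$, knowing $e_T$ for $|T|\leq k$ amounts to knowing $w_P(S)$ for $|S|\geq m-k$. The sufficiency proof above does not use integrality. Hence, for $m\geq34$ players, the worths of the coalitions of size at least $m-k$ always suffice to find a common core allocation of all positive games with those worths if and only if $k\geq\lfloor m/2\rfloor$.

Convexity would not be enough. Let $k\leq m-2$, and let $v_i(T)=\min\{|T\setminus\{i\}|,k\}+\one[i\in T]$. The convex games $u_i(S)=v_i(M)-v_i(M\setminus S)$, $i\in M$, agree on all coalitions of size at least $m-k$. They have no common core allocation, because $u_i(\{i\})=1$ and $u_i(M)=k+1<m$.
\end{remark}

Theorem \ref{thm-core} gives no control over how the awards change when a pass is sold. Our main result provides it.

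\begin{theorem}\label{thm-main}
Let $\tau\in[0,1)$ and $\gamma\in(0,1]$, and let $\K$ be a $\gamma$-rich information structure. On $\Dr$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\K$ satisfies the split condition.
\item[(ii)] Some $\K$-based rule satisfies stability.
\item[(iii)] Some $\K$-based rule satisfies pass holder monotonicity and $\tau$-order preservation with dummies.
\item[(iv)] Some $\K$-based rule satisfies equal treatment of equals, dummy, stability, and pass holder monotonicity, and is of the form $(1-\gamma)R^{Sh}+\gamma R^*$, where $R^*$ is a rule that satisfies pass holder monotonicity.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (iv) implies (ii) and (iii), and each of these implies (i) by Theorem \ref{thm-nec}. Assume (i). If $m<12$, richness gives $\K=2^M$, and the Shapley rule satisfies (iv). Let $m\geq12$. We show that the cluster rule satisfies (iv). It is $\K$-based because $\K$ contains all pairs and the functions $\sigma_S$ are observable.

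\medskip\noindent\emph{Step 1. The awards add up to $n$.} Summing block by block,
$$
\sum_{i\in M}\varphi_i(\theta)=2m\,(m-|\Pi_\theta|)+(m-|\Pi_{2\theta}|).
$$
By Lemma \ref{lem-part}(c), the integral of this function is $(2m+\frac12)W=(m+\frac14)\sum_i\sum_{j\neq i}e_{ij}$. Hence, the third terms in \eqref{eq-rule} add up to zero.

Let $H(\theta)=\sum_{C\in\Pi_\theta}A(C)$, so that $\sum_i\Delta_i(\theta)=H(\theta)-H(2\theta)$. By Lemma \ref{lem-part}(b), if $\theta\leq1/m$, each holder visits a single block, and then $H(\theta)=n$. If $\theta>W$, then $H(\theta)=\sum_iA(\{i\})$. For small $u$ and large $v$,
$$
\int_u^v\big(H(\theta)-H(2\theta)\big)\frac{d\theta}\theta=\int_u^{2u}H(\theta)\frac{d\theta}\theta-\int_v^{2v}H(\theta)\frac{d\theta}\theta=\Big(n-\sum_iA(\{i\})\Big)\ln2 .
$$
This completes Step 1.

\medskip
In Steps 2--5 we fix a museum $i$ and compare $P$ with $P'=P+B$, where $B\neq\emptyset$. We allow $P$ to have no holders. Lemma \ref{lem-part} remains valid in that case, and \eqref{eq-rule} gives zero. Let
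$$
\Theta=\{\theta>0:\V'_i(\theta)\neq\V_i(\theta)\},
$$
and let $\lambda$ be the measure of $\Theta$, which is finite. We measure the gains and the losses of $i$ in terms of $\lambda$.

\medskip\noindent\emph{Step 2. The gain:} $\int_0^\infty(\varphi'_i-\varphi_i)\,d\theta\geq\lambda/m$. Outside $\Theta$, the integrand is zero. Let $\theta\in\Theta$, $c=|C_i(\theta)|$, and $b=|\V_i(\theta)|$, and define $c'$ and $b'$ likewise. By Lemma \ref{lem-part}(a), the partitions of $P'$ are coarser than those of $P$. If $c'=c$, then $b'\leq b-1$, and so $\varphi'_i-\varphi_i\geq1/c\geq1/m$. Suppose that $c'>c$. Each member of $\V'_i(\theta)$ either contains a member of $\V_i(\theta)$ or is disjoint from $C_i(\theta)$. Hence $b'\leq b+c'-c$, and
$$
\varphi'_i-\varphi_i\geq\frac{2m+b}c-\frac{2m+b+c'-c}{c'}=(2m+b-c)\Big(\frac1c-\frac1{c'}\Big)\geq m\cdot\frac1{m^2}.
$$

\medskip\noindent\emph{Step 3. The loss due to the old holders.} For a partition $\V$ of a set $C$ and a non-empty $X\subseteq M$, let
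$$
\eta(\V,X)=\frac1{|C|}\Big(\sigma_C(X)-\sum_{S\in\V}\sigma_S(X)\Big).
$$
The numbers $|X\cap S|/|X|$ are additive in $S$, so Lemma \ref{lem-est} gives $|\eta(\V,X)|\leq(|\V|+1)\varepsilon/|C|\leq2\varepsilon$. Moreover,
\begin{equation}\label{eq-zero}
\eta(\V,X)=0\quad\text{if }|\V|=1,\text{ or }X\cap C=\emptyset,\text{ or }X\text{ is contained in a member of }\V .
\end{equation}
With $N$ denoting the holders of $P$,
\begin{equation}\label{eq-diff}
\Delta'_i(\theta)-\Delta_i(\theta)=\Big[\sum_{a\in N}\eta(\V'_i(\theta),M_a)-\sum_{a\in N}\eta(\V_i(\theta),M_a)\Big]+\eta(\V'_i(\theta),B).
\end{equation}
The bracket is zero outside $\Theta$. By \eqref{eq-zero}, only holders who visit more than one block of $\Pi'_{2\theta}$ contribute to the first sum, and only holders who visit more than one block of $\Pi_{2\theta}$ contribute to the second. By Lemma \ref{lem-part}(b), each sum has at most $2m\theta$ non-zero terms. The bracket is therefore at most $8\varepsilon m\theta$ in absolute value, and its contribution to $R^C_i(P')-R^C_i(P)$ is at least $-8\varepsilon m\lambda/\ln2\geq-12\varepsilon m\lambda$.

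\medskip\noindent\emph{Step 4. The loss due to the new holder.} The last term in \eqref{eq-diff} contributes
$$
Z=\frac1{\ln2}\int_0^\infty\eta(\V'_i(\theta),B)\frac{d\theta}\theta .
$$
We claim that $|Z|\leq4\varepsilon m^2\lambda$. By \eqref{eq-zero}, the integrand vanishes unless $\Pi'_\theta\neq\Pi'_{2\theta}$. In that case, $[\theta,2\theta]$ contains one of the at most $m-1$ points at which $\Pi'$ changes. Each such point accounts for an interval of $\theta$ of mass $\ln2$ under $d\theta/\theta$. Hence, $|Z|\leq2\varepsilon m$. It remains to show that $Z\neq0$ implies $\lambda\geq1/(2m)$.

If $Z\neq0$, then $\eta(\V'_i(\theta_0),B)\neq0$ for some $\theta_0$. By \eqref{eq-zero}, there are $j\in B\cap C'_i(\theta_0)$ and $l\in B$ that lie in different blocks of $\Pi'_{2\theta_0}$. Let $u$ be any point at which $j$ and $l$ share a block of $\Pi'_u$ but not a block of $\Pi_u$. By Lemma \ref{lem-part}(a), $u<2\theta_0$, and therefore $j\in C'_i(u/2)$. Thus, the block of $\Pi'_u$ that contains $j$ and $l$ belongs to $\V'_i(u/2)$. It is not a block of $\Pi_u$, so it does not belong to $\V_i(u/2)$. Hence $u/2\in\Theta$. By Lemma \ref{lem-part}(d), such points $u$ have measure at least $1/m$, and the claim follows.

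\medskip\noindent\emph{Step 5. The gain covers the losses.} By Steps 2--4,
$$
R^C_i(P')-R^C_i(P)\geq\sigma_{\{i\}}(B)-\delta\big(m+\tfrac14\big)(|B|-1)\one[i\in B]+\lambda\Big(\frac\delta m-12\varepsilon m-4\varepsilon m^2\Big).
$$
The last term is non-negative because $\delta/m=5\varepsilon m^2$ and $m\geq12$. If $i\notin B$, the other terms vanish. If $i\in B$, they add up to at least $1/|B|-\varepsilon-\delta m^2\geq1/|B|-\gamma/m\geq(1-\gamma)/|B|$. In both cases,
\begin{equation}\label{eq-inc}
R^C_i(P+B)-R^C_i(P)\geq(1-\gamma)R^{Sh}_i(B)\geq0 .
\end{equation}
Adding the holders one at a time, starting with none, and using Step 1, we conclude that both $R^C$ and $R^*=[R^C-(1-\gamma)R^{Sh}]/\gamma$ are rules that satisfy pass holder monotonicity.

\medskip\noindent\emph{Step 6. The remaining axioms.}
\begin{itemize}
\item Dummy. Let $i$ be dummy. If some pair in $G$ contains $i$, deleting all such pairs raises $\kappa(G)$ and leaves $e(G)$ unchanged. Hence $C_i(\theta)=\{i\}$ for all $\theta$, and every term in \eqref{eq-rule} is zero.
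\item Equal treatment of equals. If $i$ and $j$ have the same visitors, then $A(\{i\})=A(\{j\})$, and exchanging $i$ and $j$ preserves the weights of the pairs. It therefore preserves $G_\theta$. So either $i$ and $j$ share a block of $\Pi_\theta$, or both are singleton blocks. In either case, $\Delta_i(\theta)=\Delta_j(\theta)$ and $\varphi_i(\theta)=\varphi_j(\theta)$.
\item Stability. Suppose that $w_P(S)>0$, and let $Q$ consist of the holders of $P$ who visit only museums in $S$. By monotonicity and dummy, $R^C_S(P)\geq R^C_S(Q)=w_P(S)$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor}
Let $m\geq10^4$ and $\tau\in[0,1)$. On $\Dr$, a rule of order $k$ that satisfies pass holder monotonicity and $\tau$-order preservation with dummies exists if and only if $k\geq\lfloor m/2\rfloor$. In that case, it can be chosen to satisfy also equal treatment of equals, dummy, stability, and $R\geq(1-3^{-m/2000})R^{Sh}$.
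\end{corollary}
\begin{proof}
Necessity is Theorem \ref{thm-nec}. Let $\gamma=3^{-m/2000}$. The ratio $[1+\log_3(30m^6)]/m$ is decreasing, and it is less than $0.0055$ at $m=10^4$. Hence $r\leq0.006m<m/160$, and $6\sqrt{mr}+2r<0.49m\leq\lfloor m/2\rfloor$. So $\K_k$ is $\gamma$-rich when $k\geq\lfloor m/2\rfloor$, and Theorem \ref{thm-main} applies.
\end{proof}

\begin{remark}
Neither axiom in Corollary \ref{cor} is responsible for the threshold by itself.
\begin{itemize}
\item The proportional rule has order $1$ and satisfies $\tau$-order preservation with dummies for every $\tau$.
\item The uniform rule has order $1$ and satisfies pass holder monotonicity. It also satisfies $1$-order preservation with dummies, so the restriction $\tau<1$ is needed.
\end{itemize}
\end{remark}

\begin{remark}\label{rem-n}
The impossibility results need large populations. Suppose that two problems with $n$ holders are indistinguishable under $\K_k$ and differ by more than the names of the holders. The difference between their multiplicities is a non-zero function on $\{0,1\}^m$ that is orthogonal to all polynomials of degree at most $k$. It is thus $(-1)^{|B|}$ times a non-zero multilinear polynomial of degree at most $m-k-1$, and so it is non-zero at $2^{k+1}$ points or more. Hence $n\geq2^k$ (compare \citealp{KLS96}). If $n<2^k$, order $k$ determines the Shapley allocation. The positive results above hold for every $n$.
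\end{remark}

\subsection{Enlarged domain $\D$}

By Theorem \ref{thm-core}, null holders do not change the threshold for stability when $m\geq34$. They do change the thresholds that involve monotonicity.

\begin{proposition}\label{prop}
On $\D$, the following statements hold for every $m\geq2$.
\begin{itemize}
\item[(a)] If $\tau<1$, no rule satisfies pass holder monotonicity and $\tau$-order preservation with dummies.
\item[(b)] A rule of order $k$ that satisfies pass holder monotonicity and stability exists if and only if $k\geq m-1$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) If all $n$ holders are null, then all museums are dummy, and Lemma \ref{lem-dummy} gives $n\leq m\tau/(1-\tau)$. This is false for large $n$.

(b) The equal attribution rule satisfies both axioms, and it has order $m-1$ by \eqref{eq-ea}. Conversely, let $R$ satisfy both axioms and have order $k\leq m-2$. Let $P_0$ be the problem with a single holder, who is null. Choose $i$ with $R_i(P_0)>0$, and let $U=M\setminus\{i\}$. By \eqref{eq-parity}, $P_0+\Ev(U)\sim\Od(U)$. Monotonicity gives $R_i(P_0+\Ev(U))>0$, whereas stability, applied to $U$, gives $R_i(\Od(U))=0$. This is a contradiction.
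\end{proof}

\section{Conclusions}

We have measured the information that the axioms of the museum pass problem require. On the reduced domain, bounding solidarity with dummies by any $\tau<1$ costs as much information as excluding dummies altogether: order $m-1$ under revenue additivity and, for large $m$, order $\lfloor m/2\rfloor$ under pass holder monotonicity. \citet{MS23} defend payments to museums that did not generate the revenue on ethical grounds. Theorem \ref{thm-add} adds an informational reason, since a monotonic rule of order less than $m-1$ must make such payments at the margin. Corollary \ref{cor} shows that, from order $\lfloor m/2\rfloor$ on and for large $m$, they can be exponentially small and confined to museums that have some visitors.

Three questions remain open. First, we have not optimized the bounds $m\geq34$ and $m\geq10^4$. Example \ref{ex-three} shows that some restriction is needed, and we do not know whether $m\geq4$ suffices. Second, we do not know how far the richness assumption in Theorem \ref{thm-main} can be weakened. Third, if the organizer keeps part of the revenue, fraud-proofness is weaker than monotonicity, and it may be attainable with less information.

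\end{document}
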